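# Nearly Tight Sublinear Bounds for Estimating the Size of a Partial Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial vertex cover problem asks for a cheapest set of vertices that covers a prescribed number of edges. Bar-Yehuda's homogeneous weight algorithm finds a 2-approximation in $O(n^2)$ time. We determine how far this time can be reduced for simple graphs with unit weights and lengths, when only the size of the optimum is wanted.

For every fixed ratio above 2, the randomized time and query complexity is $n^{3/2}$ in the adjacency list model, and $n^{4/3}$ if pair queries are also allowed, both up to polylogarithmic factors. The lower bounds hold for every fixed ratio. The corresponding task for ordinary vertex cover takes $\tilde O(n)$ time, so partial covering is polynomially harder. For $\Delta_E$-uniform hypergraphs given by incidence lists, with $\Delta_E$ and the ratio fixed, we prove a lower bound of $\Omega(n^{\Delta_E-1/2})$.

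**Keywords:** Partial Covering, Vertex Cover, Homogeneous Weights, Sublinear Algorithms, Query Complexity.

## 1 Introduction

### 1.1 Definitions and Notations

Let $G=(V,E)$ be a simple graph or hypergraph with $n$ vertices and $m$ edges, and let $\hat\ell\in\{1,\dots,m\}$. Weights and lengths are 1 unless we say otherwise. We write:

- $E(C)$ for the set of edges that meet $C\subseteq V$, and $E(v)$ for $E(\{v\})$;
- $d(v)=|E(v)|$, and $N(v)$ for the set of neighbors of $v$;
- $x(C)=\hat\ell-|E(C)|$, so that $C$ is an *$\hat\ell$-cover* iff $x(C)\le0$;
- $\tau$ for the minimum size of an $\hat\ell$-cover.

An algorithm receives $n$ and $\hat\ell$ and makes adaptive queries. In the *list model* it may ask for $d(v)$, or for the $i$-th edge in an arbitrarily ordered list of $E(v)$. In the *general model*, for graphs, it may also ask whether two vertices are adjacent.

An *$\alpha$-estimate* is a number in $[\tau,\alpha\tau]$. An *$\alpha$-estimator* returns one with probability at least $2/3$. In running times, real arithmetic and drawing a uniform or exponential variable take unit time. The notation $\tilde O$ hides a power of $\log n$ whose exponent may depend on the fixed accuracy $\varepsilon$.

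### 1.2 Some History of the Partial Cover Problem

Bshouty and Burroughs [4] gave the first 2-approximation for partial vertex cover. Bar-Yehuda [1] reached this ratio in $O(n^2)$ time, for arbitrary weights and lengths, by subtracting homogeneous weight functions. Mestre [10] later gave a 2-approximation in $O(m+n\log n)$ time.

Every smaller fixed ratio is hard already for vertex cover, under the Unique Games Conjecture [8]; a recent preprint gives NP-hardness [12]. So in ratio and in running time, the known bounds for partial and full vertex cover essentially agree.

### 1.3 Estimating a Cover in Sublinear Time

Parnas and Ron [13] began the study of sublinear estimators for vertex cover. After a sequence of improvements, including [11, 16, 7], Behnezhad [2] obtained a $(2+\varepsilon)$-estimator that runs in $\tilde O(n)$ time in the list model. He also noted that $\Omega(n)$ queries are needed. Superlinear lower bounds are known for ratios below $3/2$, through bipartite matching [3], and for non-adaptive algorithms [15]. General set cover is studied in [6].

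For partial vertex cover at ratios above 2, we know of no earlier adaptive lower bound beyond $\Omega(n)$, and of no estimator with $o(n^2)$ queries on all graphs.

### 1.4 Two Cases That Need Quadratic Time

A standard example explains why we consider estimation with unit weights. Take a complete bipartite graph with sides $S$ and $U$, where $|S|$ is a small constant fraction of $n$, and let $\hat\ell=m$. Replace two random disjoint edges $su,s'u'$ by $ss',uu'$. No degree changes, and locating the replacement takes $\Omega(n^2)$ queries.

An approximate cover contains only a small part of $U$, yet it must contain $u$ or $u'$. Also, if $S$ has weight zero, the replacement decides whether the optimum is positive. Thus the $O(n^2)$ bound of [1] is optimal in terms of $n$ for producing a cover, and for estimating a weighted optimum.

### 1.5 Overview

We prove the following bounds for graphs.

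| Model | Queries needed, any fixed ratio | Time sufficient, ratio $2+\varepsilon$ |
|---|---|---|
| List | $\Omega(n^{3/2})$ | $\tilde O(n^{3/2})$ |
| General | $\Omega((n/\log n)^{4/3})$ | $\tilde O(n^{4/3})$ |

Section 2 contains the lower bounds, including the one for hypergraphs, for which we prove no matching algorithm. Section 3 develops a randomized subtraction of homogeneous weights that can be evaluated locally. Section 4 turns it into the two estimators.

## 2 The Lower Bounds

Both constructions hide the bias of a coin. Let $0<\gamma\le1/4$ and $\sigma\in\{-1,1\}$. Let $b_1,\dots,b_N$ be independent bits with $\Pr[b_i=1]=1/2+\sigma\gamma$. Call the bits *typical* if their sum is within $\gamma N/2$ of its mean. By Chebyshev's inequality this fails with probability at most $1/(\gamma^2N)$.

Each bit may carry a *hint*, drawn independently from a distribution $P_{b_i}$ that does not depend on $\sigma$. Put
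$$\eta=\sum_y\frac{(P_1(y)-P_0(y))^2}{P_1(y)+P_0(y)} .$$

**Lemma 1** *Suppose a procedure sees all the hints and adaptively opens at most $M$ bits. Then its acceptance probabilities for the two signs differ by at most $\gamma\sqrt{8N\eta+6M}$.*

**Proof.** The two distributions of a hint differ by $2\gamma(P_1-P_0)$, and each is at least $(P_0+P_1)/4$. Their $\chi^2$-divergence, and hence their relative entropy, is at most $16\gamma^2\eta$.

Condition on the hints and on the bits opened so far. The next bit is either determined by its hint, or its log-odds under the two signs differ by $2\ln\frac{1+2\gamma}{1-2\gamma}\le9\gamma$. By Hoeffding's lemma, it contributes relative entropy at most $(9\gamma)^2/8\le12\gamma^2$. The chain rule and Pinsker's inequality finish the proof. □

The first construction uses degree-preserving switches, a common device in query lower bounds (see, e.g., [6]).

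**Theorem 2.1** *Fix $\Delta_E\ge2$, and let $1\le\alpha\le n^{1/4}$. In the list model, every $\alpha$-estimator for $\Delta_E$-uniform hypergraphs needs $\Omega(n^{\Delta_E-1/2}/\alpha^2)$ queries.*

**Proof.** Take an even $k=\Theta(\sqrt n)$. Let $S$ be the union of disjoint sets $S_1,S_2$ of size $k$. Each of the $N=k^2$ pairs $(s,s')\in S_1\times S_2$ owns a bit, two private disjoint sets $B,B'$ of $\Delta_E-1$ vertices each, and a distinguished vertex $u'\in B'$. Let $U$ be the set of all private vertices, and pad with isolated vertices.

Start with all edges that have one vertex in $S$ and $\Delta_E-1$ vertices in $U$. For each pair whose bit is 1, replace $B\cup\{s\}$ and $B'\cup\{s'\}$ by
$$B\cup\{u'\}\qquad\text{and}\qquad(B'\setminus\{u'\})\cup\{s,s'\}.$$
The hypergraph stays simple, and the degrees do not change. Set $\hat\ell=m-N/2$ and $\gamma=10\alpha/k$. The bits are typical with probability at least $0.99$.

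There are $\sum b_i$ edges inside $U$, and they are pairwise disjoint. Suppose the bits are typical. If $\sigma=-1$, then $S$ is an $\hat\ell$-cover, so $\tau\le2k$. If $\sigma=1$, then $\tau\ge\gamma N/2=5\alpha k$. An $\alpha$-estimate therefore determines $\sigma$.

Call a list entry *special* if it depends on a bit. A vertex of $U$ has one special entry among $\Theta(kn^{\Delta_E-2})$. A vertex of $S$ has $k$ among $\Theta(n^{\Delta_E-1})$. So at most a $1/L$ fraction of each list is special, where $L=\Omega(n^{\Delta_E-3/2})$.

Order the lists independently at random. Simulate an estimator that makes $Q$ queries, opening a bit only when one of its special entries is read. While less than half of a list has been read, a new entry is special with probability at most $2/L$. The lists of which at least half is read have total length at most $2Q$. Hence at most $4Q/L$ bits are opened in expectation.

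Stop the simulation if it needs more than $M=400Q/L$ bits. This has probability at most $0.01$. The resulting test distinguishes the signs with advantage at least $1/3-0.04>1/4$. Lemma 1 with $\eta=0$ gives $M=\Omega(\gamma^{-2})$, so $Q=\Omega(Lk^2/\alpha^2)$. □

For graphs, a single pair query reveals a bit of this construction. To withstand such queries, we hide the pairs inside $U$ and add noise inside $S$.

**Theorem 2.2** *For every fixed $\alpha\ge1$, an $\alpha$-estimator in the general model needs $\Omega((n/\log n)^{4/3})$ queries.*

**Proof.** Let $N$ be large, let $k$ be an even integer nearest to $N^{2/3}$, and put
$$\gamma=5\alpha k/N,\qquad \mu=10^4\gamma^2N=\Theta(N^{1/3}),\qquad c=\lceil\log N\rceil .$$

*The instance.* Let $S=S_1\cup S_2$ with $|S_1|=|S_2|=k$. Call the members of $S_1\times S_2$ *cells*. The *line* of $s\in S$ consists of the $k$ cells that contain $s$.

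Split a set $U$ of $2N$ vertices uniformly at random into $N$ pairs of *mates*. Both members of pair $i$ receive the bit $b_i$. Independently, each $u\in U$ places in each cell a Poisson number of *points*, with mean $2\mu/k^2$. Define a multigraph by these multiplicities:

- between $s\in S_1$ and $s'\in S_2$, the total number of points in the cell $(s,s')$;
- between $u\in U$ and $s\in S$, $c$ minus the number of points of $u$ on the line of $s$;
- between the mates of pair $i$, $2b_i$.

The counts in the first two items are Poisson with mean $O(1)$. So with probability $1-o(1)$ they are all less than $c$, every $u$ has at most $4\mu$ points, and the bits are typical. Call such an instance *proper*. The degrees are
$$d(s)=2Nc,\qquad d(u)=2kc-2\,(\text{number of points of }u-\text{bit of }u).$$
Order each list independently at random.

To obtain a simple graph, replace each vertex $v$ by copies $(v,a)$, $a\in\mathbb Z_c$. Number the parallel edges between $v$ and $v'$ from 0. Edge number $h$ joins $(v,a)$ to $(v',h-a)$ for every $a$. All copies of $v$ inherit its list order. After padding, we have $n=\Theta(N\log N)$ vertices.

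Each query to this graph can be answered by one query to the multigraph, where a pair query returns a multiplicity and a list query returns a numbered edge.

Set $\hat\ell=m-cN$, a number determined by the degrees. The copies of $U$ span $2c\sum b_i$ edges, with maximum degree at most 2. In a proper instance, $\sigma=-1$ gives $\tau\le2kc$, and $\sigma=1$ gives $\tau\ge\gamma cN/2>2\alpha kc$. Again an $\alpha$-estimate determines $\sigma$.

*The hints.* The hint of pair $i$ consists of the numbers $R_u-b_i$ for its two members $u$, where the $R_u$ are independent Poisson variables of mean $\mu$. Under $P_1$, the ratio $P_0/P_1$ equals $R_uR_{u'}/\mu^2$. Hence
$$\eta\le(1+1/\mu)^2-1\le3/\mu .$$

*The simulation.* Suppose an estimator makes $Q\le\delta k^2$ queries, for a small constant $\delta>0$. The simulator draws the pairing itself. For each $u$ it also draws $k^2/2$ independent cell counts, which it assigns in order to the first $k^2/2$ cells that it examines for $u$. The variable $R_u$ stands for the total of the other $k^2/2$ counts.

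The hints now determine all degrees. Once the bit of $u$ is opened, $R_u$ is known, and the other counts can be drawn conditionally on it. The counts of $u$ are exchangeable and $d(u)$ is symmetric in them, so assigning them in order of examination preserves the distribution. Queries are answered as follows.

1. For a pair $s\in S_1,s'\in S_2$, examine that cell for all $u$. Pairs within $S_1$ or within $S_2$ have multiplicity 0.
2. For a pair $u,s$, examine the line of $s$ for $u$.
3. For a pair within $U$, open their bit if they are mates, and otherwise answer 0.
4. The list of $s$ has $c$ slots for each $u$, all in random order. These slots hold the edges $su$ and the edges created by the points of $u$ on the line of $s$. To read a slot, examine that line for $u$. If the slot holds an edge inside $S$, also examine its cell for all members of $U$, to find the edge's number.
5. The list of $u$ has $c$ slots for each $s$ and two for its mate, some of them empty. To answer a query for a new position, draw unused slots at random until a nonempty one appears. A slot of $s$ requires examining the line of $s$ for $u$. A mate slot requires opening the bit.

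A query *touches* $u$ if it is a pair query containing $u$, a query to the list of $u$, or a query of type 4 that reads a slot belonging to $u$. We also open the bit of $u$ once $u$ has been touched $k/20$ times.

In a proper instance, $u$ has at most $8\mu$ empty slots for $S$. So while its bit is unopened, at most $k(k/20+1+8\mu)+Q\le k^2/2$ of its cells are examined, and the simulation never runs out of counts. Stop it if it runs out of counts or needs more than $M=\lfloor1/(1000\gamma^2)\rfloor=\Theta(k)$ bits.

*The number of opened bits.* Consider proper instances. A query touches at most two vertices, so touching opens at most $40Q/k$ bits.

In a query of type 5 at an unopened vertex, at least $k$ nonempty slots for $S$ are still unused. A mate slot precedes all of them with probability at most $2/k$.

For a query of type 3 at unopened vertices $u,u'$, condition on the points, the bit of every vertex, the slot orders, the estimator's coins, and the history, including the opened pairs. The remaining pairing is uniform among those that respect the bits and avoid the pairs already queried. Each unopened vertex has fewer than $k/20$ excluded mates, and each bit value has at least $N/5$ unopened pairs.

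Given such a pairing that contains $uu'$, there are at least $2N/5-2-k/10\ge k$ ordered pairs of mates $(v,v')$ for which replacing $uu',vv'$ by $uv,u'v'$ is allowed. The new pairing determines both the old one and $(v,v')$. Hence $u,u'$ are mates with probability at most $1/k$.

In total, at most $43Q/k$ openings are attempted in expectation. For small $\delta$ this is at most $M/100$. The simulation then distinguishes the signs with advantage at least $1/3-0.02-o(1)$. But Lemma 1 bounds the advantage by
$$\sqrt{24\gamma^2N/\mu+6\gamma^2M}<0.1 .$$
This contradiction shows that $Q>\delta k^2=\Omega((n/\log n)^{4/3})$. □

## 3 A Local Subtraction of Homogeneous Weights

From now on $G$ is a graph. Fix $\varepsilon\le1/100$ with $1/\varepsilon$ an integer, and let $n$ be large. Constants may depend on $\varepsilon$. Let $T_0$ be the largest power of two that is at most $\varepsilon^3/(10n)$. The *scales* are $T_0,2T_0,\dots,1$.

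Give every vertex $q=\lceil24\varepsilon^{-2}\ln n\rceil$ *tokens*, all initially alive. Write $a\sim b$ for tokens at adjacent vertices. Each ordered pair $a\sim b$ has an independent Poisson clock of rate $1/q$. When clock $(a,b)$ rings and both tokens are alive, $a$ dies. Let $w_t(v)$ be the fraction of the tokens of $v$ alive at time $t$, and put
$$y_t(uv)=\int_0^tw_r(u)w_r(v)\,dr,\qquad A_t=\{v:w_t(v)\le\varepsilon\}.$$

The weight $w(v)$ falls at expected rate $\sum_{u\in N(v)}w(u)w(v)$. This is the homogeneous weight of [1], without truncation, for the lengths $w(u)w(v)$. On tokens, the rule is a continuous-time form of Pitt's algorithm [14].

We evaluate the process by a recursion in the style of [11].

```
Procedure Alive(a, t)
  for each ring of a clock (a,b) at a time r < t, in increasing order of r
    if Alive(b, r) return false
  return true
```
Figure 1: Procedure **Alive**

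The rings of a token at $v$ form a Poisson process of rate $d(v)$, and each points to a uniformly random adjacent token. We generate them when first needed and store them. So time and queries are proportional to the number of calls, up to a logarithmic factor.

Let $\kappa_t(a)$ count the calls made by Alive$(a,t)$, including the first. Let $\kappa_t(v)$ be the sum over the tokens of $v$, which is the cost of computing $w_t(v)$. The next lemma plays the role of the average query bounds for greedy algorithms in [16, 2]. A martingale-type proof for greedy independent sets appears in [5].

**Lemma 2** *For $t\le1$,*
$$\mathbb E\sum_v\kappa_t(v)=q(n+2mt),\qquad \mathbb E\sum_{v\notin A_t}\ \sum_{u\in N(v)}\kappa_t(u)\le2mq^2 .$$

**Proof.** Put $Z_t=\sum_{a\text{ alive}}\sum_{b\sim a}\kappa_t(b)$. Consider a live token $a$ with $\nu$ live neighbors.

A ring of $(a,b)$ adds $\kappa(b)$ to $\kappa(a)$, and so adds $\nu\kappa(b)$ to $Z$. These rings increase $Z$ at total rate $(\nu/q)\sum_{b\sim a}\kappa(b)$. The token dies at rate $\nu/q$, and its death removes $\sum_{b\sim a}\kappa(b)$ from $Z$. The two rates cancel.

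A ring at most doubles $\max_a\kappa(a)$, and the number of rings is Poisson, so all these quantities are integrable. Thus $Z$ is a martingale, and $\mathbb EZ_t=Z_0=2mq^2$.

The first sum in the lemma starts at $qn$ and grows at rate $Z_t/q$. The second is at most $Z_t$, because every $v\notin A_t$ has a live token. □

**Lemma 3** *With probability $1-o(1)$, for every scale $T$ and vertex $v$,*
$$|y_T(E(v))-(1-w_T(v))|\le\varepsilon .$$
*In that case $G-A_T$ has maximum degree at most $D_T=1/(\varepsilon^2T)$.*

**Proof.** The number $K=q(1-w_T(v))$ of deaths at $v$ has compensator $\Lambda=q\,y_T(E(v))$. Hence $\mathbb E\exp(\theta K-(e^\theta-1)\Lambda)\le1$ for every real $\theta$. Apply Markov's inequality with $\theta=\pm\varepsilon/2$. With probability at least $1-2n^{-3}$,
$$(1-\varepsilon/2)K-\varepsilon q/4\le\Lambda\le(1+\varepsilon/2)(K+\varepsilon q/4).$$
Since $K\le q$, a union bound proves the first claim.

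For $v\notin A_T$ we then have $y_T(E(v))\le1$, while every edge of $G-A_T$ has $y_T\ge\varepsilon^2T$. □

Call the clocks *good* if the conclusion of Lemma 3 holds and, at all scales, the two sums of Lemma 2 exceed their stated bounds by a factor of at most $O(\log n)$. With a suitable constant, this has probability at least $0.99$. We assume good clocks from now on.

For each scale $T$ we continue the subtraction in $G-A_T$ for a constant number of rounds, using the original unit lengths. Put $\lambda_j=(1+\varepsilon)^{j-1}\varepsilon^3T$, and let $J$ be the first index with $\lambda_J\ge3T/\varepsilon^3$. Then $J=O(1)$ and $\lambda_JD_T=O(1)$.

To *draw a partner* of $v\notin A_T$, choose $i\in\{1,\dots,D_T\}$ uniformly and take the $i$-th neighbor of $v$ in $G-A_T$, if there is one. Vertices of $A_T$ have no partners.

Start with $C_0=A_T$ and with price $z_0=0$ on every edge. Round $j=1,\dots,J$ has two steps.

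1. Set $z_j(e)=\lambda_j$ for $e\notin E(C_{j-1})$. The other edges keep their prices.
2. Each $v\notin C_{j-1}$ makes $p=O(\log n)$ independent partner draws. It estimates $z_j(E(v))$ by $D_T/p$ times the total price of the drawn edges. The set $C_j$ consists of $C_{j-1}$ and those $v$ whose estimate is at least $w_T(v)$.

By Hoeffding's inequality, all these estimates have error at most $\varepsilon$ with probability $1-o(1)$. We assume this in the correctness arguments.

A *candidate* of scale $T$ is a pair $(C_j,\lambda_j)$ with $\lambda_j\ge T/\varepsilon$. Order the candidates by scale, and within a scale by $j$.

**Lemma 4** *Every candidate $(C,\lambda)$ satisfies*
$$\tfrac{1-3\varepsilon}{2}\,|C|+\lambda x(C)\le(1+4\varepsilon)\tau .$$
*The candidates of scale $T_0$ are empty, and those of scale 1 cover all edges.*

**Proof.** We first show that $z_j(E(v))\le w_T(v)+3\varepsilon$. In round 1 the left side is at most $\lambda_1D_T=\varepsilon$. Later it grows only if $v\notin C_{j-1}$, and then it is at most $(1+\varepsilon)(w_T(v)+\varepsilon)$.

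By Lemma 3, the load $(y_T+z_j)(E(v))$ is therefore at most $1+4\varepsilon$. For $v\in C_j$ it is at least $1-2\varepsilon$, by the joining rule or by the definition of $A_T$.

For the candidate $(C,\lambda)=(C_j,\lambda_j)$, put $\pi(e)=\min\{\lambda,\,y_T(e)+z_j(e)\}$. As $y_T(e)\le T\le\varepsilon\lambda$, the truncation loses a factor of at most $1+\varepsilon$. Thus $\pi(E(v))\ge1-3\varepsilon$ for $v\in C$, and $\pi(e)=\lambda$ for $e\notin E(C)$. So
$$
\begin{array}{rcll}
\frac{1-3\varepsilon}{2}|C|+\lambda(m-|E(C)|)&\le&\pi(E)&\text{[an edge has two endpoints]}\\
&\le&(1+4\varepsilon)\tau+\lambda(m-\hat\ell)&\text{[an optimum misses at most }m-\hat\ell\text{ edges].}
\end{array}
$$

At scale $T_0$ every load is at most $n(T_0+\lambda_J)\le1/2$, so $C$ is empty. At scale 1 an uncovered edge would have price at least $1/\varepsilon>1+4\varepsilon$. □

A *$k$-accurate value* of a candidate $(C,\lambda)$ is a number within $\varepsilon(k+|C|)$ of
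$$(\tfrac12-3\varepsilon)|C|+\lambda x(C).$$
The next proof combines an infeasible and a feasible solution, as is usual in Lagrangian relaxation [9].

**Theorem 3.1** *Let $k\le\tau$. Suppose we have $k$-accurate values of all candidates up to some scale, and let $F$ be the largest. Then $F\le(1+5\varepsilon)\tau$. If one of these candidates is an $\hat\ell$-cover, then also $F\ge(\frac12-6\varepsilon)\tau-\frac12$.*

**Proof.** The first claim follows from Lemma 4. For the second, put $\beta=\frac12-4\varepsilon$ and $W=F+\varepsilon k$. Let $(C',\lambda')$ be the first candidate that is an $\hat\ell$-cover, and let $(C,\lambda)$ be its predecessor. Writing $x=x(C)>0$ and $x'=x(C')\le0$, we have
$$\beta|C|+\lambda x\le W,\qquad \beta|C'|+\lambda'x'\le W.\tag{1}$$

Put $\theta=x/(x-x')$. Add to $C$ a random subset of $C'\setminus C$ of size $\lceil\theta|C'\setminus C|\rceil$. There are at least $x-x'$ edges in $E(C')\setminus E(C)$, and each becomes covered with probability at least $\theta$. So some outcome is an $\hat\ell$-cover, and
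$$\tau-1\le|C|+\theta|C'\setminus C|.\tag{2}$$

**Case 1: the scales are equal.** Here $C\subseteq C'$ and $\lambda'=(1+\varepsilon)\lambda$. Add the inequalities (1) with coefficients $(1-\theta)(1+\varepsilon)$ and $\theta$. The terms in $x$ and $x'$ cancel, so (2) gives $\beta(\tau-1)\le(1+\varepsilon)W$.

**Case 2: the scales are $T$ and $2T$.** Here $\lambda\ge3T/\varepsilon^3$ and $\lambda'\le3T/\varepsilon$, so $\lambda'\le\varepsilon^2\lambda$. By (1), $\beta|C|\le W$ and $\lambda'x\le\varepsilon^2W$.

If $|x'|\le x/\varepsilon$, then $\beta\tau\le\beta|C'|\le(1+\varepsilon)W$. Otherwise $\theta\le\varepsilon$, and
$$
\begin{array}{rcll}
\beta(\tau-1)&\le&W+\theta W+\theta\lambda'|x'|&\text{[by (1) and (2)]}\\
&\le&(1+\varepsilon+\varepsilon^2)W&\text{[since }\theta|x'|\le x\text{].}
\end{array}
$$

In both cases $W\ge\beta(\tau-1)/(1+2\varepsilon)\ge(\frac12-5\varepsilon)(\tau-1)$. The claim follows since $k\le\tau$. □

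## 4 The $(2+\varepsilon)$-Estimation Algorithm

We begin by reading all the degrees.

**Lemma 5** *In $\tilde O(n)$ time we can find either a 2-estimate or an integer $k\le\tau$ with $m\le2kn$.*

**Proof.** Sort the degrees as $d_1\ge d_2\ge\cdots$, with $d_i=0$ for $i>n$. Let $k$ be the least index with $d_1+\dots+d_k\ge\hat\ell$. Then $k\le\tau$.

If $d_{2k}\ge2k$, the first $2k$ vertices cover at least $\hat\ell+2k^2-\binom{2k}{2}\ge\hat\ell$ edges, so $2k$ is a 2-estimate. Otherwise $2m\le2kn+2kn$. □

A *sample* of scale $T$ consists of a uniform vertex $v$, a freshly drawn partner $u$ if one exists, and the memberships of both in $C_0,\dots,C_J$.

**Lemma 6** *A sample takes expected time $\tilde O(1+m/n)$ in the list model.*

**Proof.** To *inspect* $v$ means to compute $w_T(v)$ and, if $v\notin A_T$, its list in $G-A_T$. For good clocks, the inspection costs of all vertices add up to $\tilde O(n+m)$.

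The membership of $v$ in $C_j$ is determined by inspecting $v$ and finding the memberships in $C_0,\dots,C_{j-1}$ of $v$ and of its round-$j$ partners. Regard the partners of all vertices in all rounds as drawn in advance; we store them on first use. Then a sample inspects only vertices reached from $v$ by one of at most $(p+1)^{J+1}=\tilde O(1)$ sequences of partner draws. The draws in one sequence are independent, since they come from different rounds.

A given vertex has at most $D_T$ neighbors that can draw it, each with probability $1/D_T$. By induction, each sequence ends at a given vertex with probability at most $1/n$. □

The next two lemmas give expected running times, and their outputs are correct with probability $1-O(1/n)$.

**Lemma 7** *If $m\le2kn$ and $k\le n$, then $k$-accurate values of all candidates can be computed in time $\tilde O(n^2/k)$ in the list model.*

**Proof.** For a sample $(v,u)$ of the candidate's scale,
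$$|C|=n\Pr[v\in C],\qquad \lambda x(C)=\tfrac12n\lambda D_T\Pr[u\text{ exists and }u,v\notin C]-\lambda(m-\hat\ell).$$
We know $m$ exactly, and $\lambda D_T=O(1)$. By Hoeffding's inequality, $\tilde O((n/k)^2)$ samples per scale suffice. Each costs $\tilde O(k)$. □

With pair queries, we count the edges covered at small scales exactly and sample only the later increments.

**Lemma 8** *Let $m\le2kn$ and $k\le n^{2/3}$. In the general model, time $\tilde O(k^2+n\sqrt k)$ suffices to find a scale $T^*$ with $T^*=1$ or $|A_{T^*}|\ge8k$, together with $k$-accurate values of all candidates up to that scale.*

**Proof.** We use a consequence of Chebyshev's inequality and taking medians:

$(*)$ If $\mathbb EY^2=O(\rho^2a/n)$ with $\rho\ge1$, then $\tilde O(\rho^2n/k)$ independent copies of $Y$ determine $n\,\mathbb EY$ within $(k+a)/\log^2n$, with probability $1-n^{-2}$.

Apply $(*)$ with $\rho=1$ to estimate every $|A_T|$ and every $|C|$. Do the same for
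$$\lambda\big(|E(C)|-|E(A_T)|\big)=n\lambda D_T\,\mathbb E\Big[\mathbf 1_{\{v\in C,\ u\text{ exists}\}}\big(1-\tfrac12\mathbf 1_{\{u\in C\}}\big)\Big],$$
taking $a=|C|$. By Lemma 6, this costs $\tilde O(n)$.

Let $T^*$ be the first scale at which the estimate of $|A_T|$ is at least $9k$, or 1 if there is none. Then $T^*$ has the stated property. Also $T^*>T_0$ and $|A_{T^*/2}|\le11k$.

It remains to estimate $|E(A_T)|$ for $T\le T^*$. Let $t_0$ be the largest scale that is at most $\min\{T^*/2,\,k^{-1/2}\}$. Compute $A_t$ for all scales $t\le t_0$ by running Alive at every vertex. This costs $\tilde O(n+mt_0)=\tilde O(n\sqrt k)$. The degrees and $O(k^2)$ pair queries inside $A_{t_0}$ then give each of these $|E(A_t)|$ exactly.

For a scale $t$ with $t_0<t\le T^*$, define $Y$ as follows. Choose a uniform vertex $v$, and set $Y=0$ unless $v\in A_t\setminus A_{t/2}$. Otherwise keep each entry of its list independently with probability $t$, skipping the others without reading them. A kept neighbor contributes

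- $T^*/t$ to $Y$ if it is outside $A_t$;
- $T^*/(2t)$ if it is in $A_t\setminus A_{t/2}$;
- nothing if it is in $A_{t/2}$.

Since $v$ has $O(1/t)$ neighbors outside $A_{t/2}$,
$$n\,\mathbb EY=T^*\big(|E(A_t)|-|E(A_{t/2})|\big),\qquad \mathbb EY^2=O\big((T^*/t)^2|A_t|/n\big).$$

Test each kept neighbor at time $t/2$, and test it at time $t$ only if it is outside $A_{t/2}$. Up to logarithmic factors, the expected cost of one copy of $Y$ is at most
$$\frac1n\Big(\sum_v\kappa_t(v)+t\sum_{v\notin A_{t/2}}\sum_{u\in N(v)}\kappa_{t/2}(u)+tD_{t/2}\sum_u\kappa_t(u)\Big)=\tilde O(1+kt).$$

Apply $(*)$ with $\rho=T^*/t$. If $t=T^*$, the cost is $\tilde O(n)$. Otherwise $t>k^{-1/2}$, and the cost is $\tilde O(n/t)=\tilde O(n\sqrt k)$.

For a candidate $(C,\lambda)$ of scale $T\le T^*$, we add $O(\log n)$ estimated terms. We have $\lambda=O(T^*)$, and $A_t\subseteq C$ for $t\le T$. So the total error is $O((k+|C|)/\log n)\le\varepsilon(k+|C|)$. □

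The complete algorithm is given in Figure 2.

```
Algorithm Estimate(G, ℓ̂)
  apply Lemma 5; if it gives a 2-estimate, return it
  if k ≤ n^(1/2) (list model) or k ≤ n^(1/3) (general model)
    read G and return the size of the 2-approximate cover of [10]

  while pair queries are available and k ≤ n^(2/3)
    F = the largest value given by Lemma 8
    if F < 3k return (F + 1/2)/(1/2 − 6ε)
    k = 2k

  F = the largest value given by Lemma 7
  return (F + 1/2)/(1/2 − 6ε)
```
Figure 2: Algorithm **Estimate**

**Theorem 4.1** *For every fixed $\varepsilon>0$, partial vertex cover in simple graphs with unit weights and lengths has a $(2+\varepsilon)$-estimator that runs in $\tilde O(n^{3/2})$ time in the list model, and one that runs in $\tilde O(n^{4/3})$ time in the general model.*

**Proof.** The loop maintains $m\le2kn$ and $k\le\tau$. Indeed, by Theorem 3.1, $F\ge3k$ implies $\tau\ge2k$.

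Suppose the loop returns. If $T^*=1$, some candidate considered is an $\hat\ell$-cover, by Lemma 4. If $|A_{T^*}|\ge8k$, a candidate of scale $T^*$ that is not an $\hat\ell$-cover would have value at least $(\frac12-4\varepsilon)8k-\varepsilon k\ge3k$. Since $F<3k$, an $\hat\ell$-cover is again among the candidates. The same holds at the last line, where all scales are used.

By Theorem 3.1 and $\tau>n^{1/3}$, the returned number is a $(2+O(\varepsilon))$-estimate.

Reading the graph and running the algorithm of [10] costs $\tilde O(kn)$, which is within the claimed bound in each model. Each of the $O(\log n)$ iterations costs $\tilde O(k^2+n\sqrt k)=\tilde O(n^{4/3})$. Lemma 7 is used only with $k>n^{1/2}$ in the list model, and with $k>n^{2/3}$ in the general model.

Stop the algorithm if it exceeds 100 times its expected time bound for good clocks. It still succeeds with probability at least $0.98-o(1)$. Rescaling $\varepsilon$ completes the proof. □

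**Corollary 1** *For every fixed $\alpha>2$, the randomized time and query complexity of $\alpha$-estimating $\tau$ in simple graphs with unit weights and lengths is $\tilde\Theta(n^{3/2})$ in the list model and $\tilde\Theta(n^{4/3})$ in the general model.*
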